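\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\O}{\operatorname{O}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\begin{document}

\title{The generalized phase retrieval problem with atomic priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
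The generalized phase retrieval problem asks for a tuple of matrices given their Gram matrices. It models X-ray crystallography and the second moment in cryo-electron microscopy (cryo-EM). Uniqueness and stability are known for priors whose dimension is proportional to the number $K$ of independent measurements, provided the prior is first moved by a generic linear map. We treat the prior that these experiments actually have: the signal consists of $p$ atoms of known types at unknown positions, not restricted to a grid. For bandlimited cryo-EM, we prove that the threshold for recovering almost every molecule is $K=(3+o(1))p$, so counting parameters gives the right answer. For crystallography, we prove that almost every structure is determined by its $(4+o(1))p$ lowest-frequency intensities, whereas earlier guarantees for atoms off a grid use order $p^2$ intensities. The constant improves to the optimal value $3$ if the form factors are generic and no element accounts for more than three quarters of the atoms. In all cases the recovery is Lipschitz stable.
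\end{abstract}

\section{Introduction}

\textbf{Phase retrieval and atomicity.}
An X-ray experiment records the magnitudes of finitely many Fourier coefficients of a crystal. The classical reason to expect that the phases can be restored is that matter is made of atoms. A unit cell with $p$ atoms has $3p$ unknown coordinates, and the measured magnitudes usually outnumber them. This count underlies the direct methods of crystallography~\cite{hauptman}, but it is not a proof. Distinct structures with identical diffraction patterns exist~\cite{patterson}, and counting does not exclude that, at finite resolution, every structure has such a partner.

\textbf{Second moment analysis.}
The same question arises for other groups. Let a compact group $G$ act on a finite-dimensional real vector space $V$. After decomposing $V$ into irreducible representations, a signal becomes a tuple $X=(X_\ell)_\ell$ of $N_\ell\times R_\ell$ matrices. In the cases considered here, the second moment of a uniformly random $G$-translate of the signal carries the same information as the Gram matrices
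\begin{equation}
X^TX:=(X_\ell^TX_\ell)_\ell ;
\end{equation}
see~\cite{kam,BE24}. They determine $X$ up to the action of $H=\prod_\ell\O(N_\ell)$. The number of independent measurements is therefore the \emph{effective dimension}
\[
K=\dim V-\max_X\dim (H\cdot X).
\]
Crystallography corresponds to the three-dimensional torus, and cryo-EM to $\SO(3)$.

\textbf{The generalized phase retrieval problem with atomic priors.}
Bendory, Dym, Edidin and Suresh~\cite{BDES} considered generic linear translates of a semi-algebraic prior of dimension $M$. They showed that the second moment determines a generic signal in such a prior if $M<K$, and every signal if $2M<K$. Amir, Bendory, Dym and Edidin~\cite{ABDE} added bi-Lipschitz bounds for several families of generic priors, and pointed out that their results do not reach the sparsity present in crystallography. Indeed, a generic linear image of a molecule is not a molecule. This leaves the following problem.

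\begin{definition}[Atomic phase retrieval]
Given the types of $p$ atoms, recover their positions from the Gram matrices of the signal that they generate.
\end{definition}

We show that a number of measurements linear in $p$ suffices, and determine the constant in most cases. Precise statements appear in Section~\ref{sec:main}.

\begin{theorem}[Main result, informal]
Almost every arrangement of $p$ atoms is determined by its second moment, up to trivial ambiguities and with Lipschitz stability, in each of the following cases: (i)~cryo-EM with $K\ge(3+o(1))p$; (ii)~crystallography with $K\ge(4+o(1))p$; (iii)~crystallography with $K\ge(3+o(1))p$, generic form factors, and at most $3p/4$ atoms of any one element. If $K<3p-3$, almost no arrangement is determined.
\end{theorem}

Here $o(1)$ tends to zero as the bandlimit grows. In (i) and (ii), only the positions are generic. In particular, all atoms may be identical.

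\paragraph{Related literature.}
For cryo-EM, the closest result is due to Bendory, Khoo, Kileel, Mickelin and Singer~\cite{BKKMS}. They recover generic point masses from the second moment at infinite resolution, and deduce uniqueness for sufficiently fine pixel grids. Edidin and Suresh~\cite{ES} treat further configurations of point masses. These works do not determine how many atoms a given bandlimit can support. A different approach replaces the prior by non-uniformity of the rotations~\cite{BEKKS,KMSX}.

For Fourier magnitudes, Ranieri, Chebira, Lu and Vetterli~\cite{ranieri} prove uniqueness of sparse signals from the entire autocorrelation. Beinert and Plonka~\cite{BP}, and Beinert and Rezaei~\cite{BR} in several dimensions, use $O(p^2)$ intensities. Their method first resolves all interatomic vectors, which accounts for the quadratic cost. A parallel theory places the atoms on a known grid~\cite{BE20}. In that setting, Zhang and Zhang~\cite{ZZ} recently proved local stability for random supports of size $N^{1-\varepsilon}$ in a grid of size $N$, and global stability for nonnegative signals at size $\sqrt N$. On a grid the prior is a finite union of linear spaces, which is not the case here.

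Our proofs adapt several known ideas. Comparing the tangent spaces at a generic configuration and at its partner goes back to Connelly~\cite{connelly}. The degeneration in Lemma~\ref{lem:tiles} follows Draisma's tropical approach to secant varieties~\cite{draisma}. Deleting one point to pass from local to global uniqueness is inspired by Tanigawa~\cite{tanigawa}. Case (iii) uses a form of the principle that a redundant generic measurement removes a finite ambiguity; see, e.g.,~\cite{GGU}.

\paragraph{Organization of the paper.}
Section~\ref{sec:models} describes the two atomic priors. Section~\ref{sec:main} states the main theorems and derives stability from them, and Section~\ref{sec:proofs} contains their proofs. Section~\ref{sec:cryo} draws the consequences for cryo-EM, and Section~\ref{sec:outlook} lists what remains open.

\section{Atomic priors and the second moment}\label{sec:models}

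In both models, $a=(a_1,\dots,a_p)$ is a point of a configuration space $\cP$, and $\Phi(a)$ is its second moment. The map $\Phi$ is real analytic and is invariant under a three-dimensional compact group $\Gamma$ of trivial ambiguities.

\subsection{Molecules}
Fix weights $w_1,\dots,w_p>0$ and a radial atomic profile $g$. A configuration $a\in\cP=(\R^3)^p$ defines the density $\sum_jw_jg(\cdot-a_j)$. As in~\cite{ABDE}, we keep the spherical harmonic coefficients of its Fourier transform of degrees $0\le\ell\le L$, on $R\ge 2L+1$ shells. The radii $0<\kappa_1<\dots<\kappa_R$ of the shells are arbitrary, as long as $\hat g$ does not vanish on them.

Let $Y_\ell(v)\in\R^{2\ell+1}$ be the vector of real orthonormal spherical harmonics of degree $\ell$, extended to homogeneous polynomials. We rescale and order $Y_1$ so that $Y_1(v)=v$. By the plane wave expansion, the coefficients of degree $\ell$ form, up to known nonzero column factors, the $(2\ell+1)\times R$ matrix
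\begin{equation}\label{eq:molecule}
X_\ell(a)=\sum_{j=1}^pw_j\nu_\ell(a_j),\qquad \nu_\ell(v)=Y_\ell(v)\,\phi_\ell(v\cdot v)^T .
\end{equation}
Here $\phi_\ell$ is the entire vector-valued function defined by the spherical Bessel function $j_\ell$ through
\[
\phi_\ell(\rho^2)=\rho^{-\ell}J_\ell(\rho),\qquad J_\ell(\rho)=\big(j_\ell(\kappa_1\rho),\dots,j_\ell(\kappa_R\rho)\big)^T .
\]
We set $\Phi(a)=X(a)^TX(a)$. The group $\Gamma$ is generated by $\O(3)$ and the permutations of atoms of equal weight, and
\begin{equation}\label{eq:K}
K=\dim V-\dim H=(L+1)^2R-\tfrac16L(L+1)(4L+5).
\end{equation}

\subsection{Crystals}
Now $\cP=(\R^3/2\pi\Z^3)^p$. The unit cell defines a Euclidean norm $|\cdot|_*$ on the frequency lattice $\Z^3$, and the measured frequencies are
\[
\Omega=\{k\in\Z^3:0<|k|_*\le\Lambda\}.
\]
Atom $j$ has a known form factor $w_j(k)=w_j(-k)>0$, $k\in\Omega$. The structure factors and the intensities are
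\begin{equation}\label{eq:crystal}
X_k(a)=\sum_jw_j(k)e^{\ii k\cdot a_j},\qquad I_k(a)=X_k(a)X_{-k}(a)=|X_k(a)|^2 .
\end{equation}
We set $\Phi=(I_k)_{k\in\Omega}$, so that $K=|\Omega|/2$. The group $\Gamma$ is generated by the translations, the inversion $a\mapsto-a$, and the permutations of atoms with equal form factors.

\subsection{The transversality theorem is not enough for atomic priors}
The results of~\cite{BDES,ABDE} concern priors that meet an $H$-orbit in at most a pair $\pm X$. An atomic prior is $G$-invariant, so it meets the $H$-orbit of a typical member in a set of dimension at least three. It is thus among the exceptional priors that those results exclude. Nor can we hope to recover every configuration, since in both models there are inequivalent configurations whose second moments agree at all resolutions~\cite{patterson,pozdnyakov}. The appropriate goal is to distinguish almost every configuration from \emph{all} of its competitors.

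\section{Main results}\label{sec:main}

\subsection{Problem formulation}

\begin{definition}[Identifiability]\label{def:id}
A configuration $a\in\cP$ is \emph{identifiable} if
\begin{enumerate}
\item[(i)] every $b\in\cP$ with $\Phi(b)=\Phi(a)$ belongs to $\Gamma a$, and
\item[(ii)] the kernel of $d\Phi_a$ is the tangent space of the orbit $\Gamma a$.
\end{enumerate}
\end{definition}

The rank of $d\Phi$ is at most $K$. Hence, near almost every $a$, the fiber of $\Phi$ through $a$ is a manifold of dimension at least $3p-K$. If $3p-3>K$, then almost every configuration has a continuum of inequivalent partners. We call this the \emph{counting bound}.

\subsection{Main theorems}

\begin{theorem}[Molecules]\label{thm:molecule}
Let $L\ge6$ and $R\ge2L+1$, and let $K$ be as in~\eqref{eq:K}. For any positive weights and any shells, almost every configuration of $p\ge2L$ atoms is identifiable if
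\[
3p\le K-8LR .
\]
\end{theorem}

Since $K\ge\frac23(L+1)^2R$, it suffices that $3p\le(1-12/L)K$. This matches the counting bound to leading order.

\begin{theorem}[Crystals]\label{thm:crystal}
There is a constant $C$, depending only on the shape of the unit cell, such that the following hold for $p\ge3$.
\begin{enumerate}
\item[(a)] If $4p\le K-CK^{2/3}$, then for any form factors almost every configuration is identifiable.
\item[(b)] If $3p\le K-CK^{2/3}$, then for any form factors and almost every $a$, the fiber of $\Phi$ through $a$ consists of finitely many $\Gamma$-orbits.
\item[(c)] Let $p\ge12$ and $3p\le K-CK^{2/3}$. Suppose that atom $j$ is of the chemical element $s(j)$, that $w_j(k)=f_{s(j)}(|k|_*)$, and that no element has more than $3p/4$ atoms. Then, for almost every choice of the positive numbers $f_s(r)$, almost every configuration is identifiable.
\end{enumerate}
\end{theorem}

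\subsection{Implications}

\paragraph{Resolution.}
A crystal with volume $v$ per atom has $K\approx\frac{2\pi}3vp/\delta^3$ independent intensities at resolution $\delta$. By Theorem~\ref{thm:crystal}(a), any fixed resolution $\delta<(\pi v/6)^{1/3}$ determines almost every sufficiently large structure with a given cell shape. For $v=20$\,\AA$^3$ this is about $2.2$\,\AA, although the number of interatomic vectors per resolution element grows linearly with $p$.

\paragraph{Stability.}
Let $d(a,b)$ be the distance between the orbits $\Gamma a$ and $\Gamma b$ in the flat metric of $\cP$. As in~\cite{ABDE}, we compare the square roots of the Gram matrices in the Frobenius norm.

\begin{corollary}[Bi-Lipschitz bounds]\label{cor:stable}
Assume that almost every configuration is identifiable, as in Theorem~\ref{thm:molecule} or Theorem~\ref{thm:crystal}(a),(c). Let $\mathcal D\subset\cP$ be compact, and let $\mathcal C\subset\mathcal D$ be a compact set of identifiable configurations. There are $C_1,C_2>0$ such that
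\[
C_1\,d(a,b)\le\norm{\sqrt{\Phi(a)}-\sqrt{\Phi(b)}}\le C_2\,d(a,b)\qquad\text{for all }a\in\mathcal C,\ b\in\mathcal D .
\]
The same holds with $\Phi$ in place of $\sqrt\Phi$, and $\mathcal C$ can be chosen so that $\mathcal D\setminus\mathcal C$ has arbitrarily small measure.
\end{corollary}

\begin{proof}
The upper bounds follow from the smoothness of $X(a)$ and the inequality $\|\sqrt{X^TX}-\sqrt{Y^TY}\|\le\sqrt2\norm{X-Y}$ of~\cite[Theorem~3]{derksen}. Since squaring is Lipschitz on bounded sets of matrices, it is enough to prove the lower bound for $\Phi$.

Suppose that $\norm{\Phi(a^n)-\Phi(b^n)}/d(a^n,b^n)\to0$ with $a^n\in\mathcal C$ and $b^n\in\mathcal D$. Replace $b^n$ by a point of its orbit nearest to $a^n$, and pass to a subsequence along which $a^n\to a$ and $b^n\to b$. Then $\Phi(a)=\Phi(b)$, so $d(a,b)=0$ and therefore $a=b$. Along a further subsequence, $(b^n-a^n)/\norm{b^n-a^n}$ converges to a unit vector in $\ker d\Phi_a$. By the choice of $b^n$, the vector $b^n-a^n$ is orthogonal to the orbit at $b^n$, so the limit is orthogonal to the orbit at $a$. This contradicts Definition~\ref{def:id}(ii). The last assertion is the inner regularity of Lebesgue measure.
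\end{proof}

\section{Proofs of Theorem~\ref{thm:molecule} and Theorem~\ref{thm:crystal}}\label{sec:proofs}

We say \emph{generic} for ``outside a set of measure zero''. We often use the following fact: if a matrix of entire functions has rank at least $r$ at one complex point, then it has rank at least $r$ on an open set of real points of full measure. The dot product on $\C^3$ is bilinear.

Both proofs start by turning a failure of uniqueness into an analytic family of partners.

\begin{lemma}\label{lem:family}
Let $\Phi$ be an analytic map from a connected real analytic manifold $\cP$ to $\R^n$, and let $\sim$ be a closed equivalence relation on $\cP$. For generic $a$, the rank of $d\Phi$ is maximal along the whole fiber through $a$. Moreover, at least one of the following holds.
\begin{enumerate}
\item[(1)] For generic $a$, every $b$ with $\Phi(b)=\Phi(a)$ satisfies $b\sim a$.
\item[(2)] There is an analytic diffeomorphism $\psi\colon\A\to\B$ between nonempty open subsets of $\cP$ such that $\Phi\circ\psi=\Phi$ and $\psi(a)\not\sim a$ for all $a\in\A$.
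\end{enumerate}
\end{lemma}

\begin{proof}
Let $r$ be the maximal rank of $d\Phi$. It is attained on an open set $\cP^\circ$ of full measure. By Sard's theorem in the form~\cite[3.4.3]{federer}, the set $N=\Phi(\cP\setminus\cP^\circ)$ has zero $r$-dimensional Hausdorff measure. Near any point of $\cP^\circ$, the map $\Pi\Phi$ is a submersion for a generic linear map $\Pi\colon\R^n\to\R^r$. Since $\Pi N$ is a null set, so is $\Phi^{-1}(N)$. This proves the first claim.

Consider two inequivalent points of $\cP^\circ$ with the same image, and choose $\Pi$ that works at both. Complete $\Pi\Phi$ to analytic coordinates on neighborhoods $\A$ and $\B$ of these points, with the same coordinate box as image. Take the neighborhoods so small that no point of $\A$ is equivalent to a point of $\B$, and let $\psi\colon\A\to\B$ be the identity in these coordinates. On $\B$, the map $\Phi$ depends only on $\Pi\Phi$, because its rank is $r$. Thus, if $a\in\A$ has the same image as some point of $\B$, then $\Phi(\psi(a))=\Phi(a)$. This analytic equation holds either identically, which gives (2), or only on a null set. Countably many products $\A\times\B$ cover all the pairs under consideration, so (1) holds if (2) fails.
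\end{proof}

In case (2) we may shrink $\A$ and $\B$ at will. Since $\psi$ preserves null sets, we may also take $a$ and $\psi(a)$ to be generic simultaneously.

\subsection{Proof of Theorem~\ref{thm:crystal}}

Number the atoms $0,1,\dots,q$, where $q=p-1$. The intensity $I_k$ depends on $a$ only through the numbers $k\cdot a_j$. Its gradient with respect to $(a_1,\dots,a_q)\in\R^3\otimes\R^q$ is therefore a tensor of rank one, $\nabla I_k(a)=k\otimes u_k(a)$, where
\begin{equation}\label{eq:u}
u_k(a)_j=\ii\,w_j(k)\sum_{i=0}^qw_i(k)\big(e^{\ii k\cdot(a_j-a_i)}-e^{-\ii k\cdot(a_j-a_i)}\big),\qquad1\le j\le q .
\end{equation}
We will show that this structure forces every family of partners to be affine.

We use two partitions of $\{k\in\Z^3:k_3\ge1\}$ into tiles:
\begin{align*}
\text{squares:}&\quad n+\{0,e_1,e_2,e_1+e_2\},&& n_1,n_2\text{ even},\ n_3\ge1;\\
\text{triangles:}&\quad n+\{0,e_1,e_2\},&& n_1\equiv n_2\ (\mathrm{mod}\ 3),\ n_3\ge1 .
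\end{align*}
Any three vectors in one tile are linearly independent, since they are non-collinear points of a plane that misses the origin. The plane $k_3=0$ contains $O(\Lambda^2)$ points of $\Omega$, and so does each resolution shell $\{|k|_*=r\}$. Likewise, $O(\Lambda^2)$ tiles meet $\Omega$ without being contained in it. As $K$ is of order $\Lambda^3$, we can choose $C$ so that $\Omega$ contains at least $(K-CK^{2/3})/4$ squares, and at least $(K-CK^{2/3})/3$ triangles that avoid any one given shell. By enlarging $C$, we may assume that $\Omega$ contains $e_\alpha$ and $2e_\alpha$ for $\alpha=1,2,3$.

\begin{lemma}\label{lem:tiles}
Let $\Omega'\subset\Omega$ be a union of $q$ tiles from one of the partitions. For generic $a$, the vectors $k\otimes u_k(a)$, $k\in\Omega'$, span $\C^3\otimes\C^q$. If the tiles are squares, then in addition every endomorphism $B$ of $\C^3\otimes\C^q$ satisfying
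\begin{equation}\label{eq:B}
B\big(k\otimes u_k(a)\big)\in k\otimes\C^q\qquad\text{for all }k\in\Omega'
\end{equation}
has the form $\mathrm{Id}\otimes M$.
\end{lemma}

\begin{proof}
Both conclusions are properties of the array $u=(u_k)_{k\in\Omega'}$. Each is a lower bound on the rank of a matrix that depends linearly on $u$; for the second, note that the maps $\mathrm{Id}\otimes M$ always solve the linear system~\eqref{eq:B}. Thus both properties are open in $u$, and it suffices to verify them for one complex $a$. They are unaffected if we rescale the individual vectors $u_k$, or apply the same invertible diagonal matrix to all of them.

Let $j(k)$ be the index of the tile containing $k$. The array $u_k=e_{j(k)}$ has the first property. For squares it also has the second. Indeed, write $B(v\otimes e_j)=\sum_iB_{ij}v\otimes e_i$. By~\eqref{eq:B}, the four vectors of the $j$-th square are eigenvectors of the $3\times3$ matrix $B_{ij}$. Any three of them are independent, so $B_{ij}$ is scalar.

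It remains to approximate this array. Let $c_j$ be the centroid of the $j$-th tile. Let $\langle\cdot,\cdot\rangle$ be the inner product with quadratic form $Q(k)=k_1^2+k_2^2+k_3^2$ for squares, and $Q(k)=k_1^2+k_1k_2+k_2^2+k_3^2$ for triangles. The minimum of $Q(k-c_j)$ over $k\in\Z^3$ is $1/2$ or $1/3$, respectively, and it is attained exactly on the $j$-th tile. Hence $Q(k-c_{j(k)})<Q(k-c_j)$ for $j\ne j(k)$.

For $j\ge1$, choose $a_j\in\C^3$ so that $-\ii k\cdot a_j=2\tau\langle k,c_j\rangle$ for all $k$, and put $a_0=-\ii se_3$. Since $k_3\ge1$, formula~\eqref{eq:u} gives
\[
\lim_{s\to\infty}e^{-sk_3}u_k(a)_j=-\ii\,w_0(k)w_j(k)\,e^{\tau Q(k)}\,e^{\tau Q(c_j)}\,e^{-\tau Q(k-c_j)} .
\]
After the permitted rescalings, this array tends to $(e_{j(k)})_k$ as $\tau\to\infty$. Choosing first $\tau$ and then $s$ large proves the lemma.
\end{proof}

From now on we remove the translations by setting $a_0=0$, and apply Lemma~\ref{lem:family} on the resulting torus, with $\sim$ given by $\Gamma$. Under the hypotheses of any part of the theorem, Lemma~\ref{lem:tiles} shows that $\Phi$ is generically an immersion of this torus. This is condition (ii) of Definition~\ref{def:id}. By Lemma~\ref{lem:family}, the fiber through a generic point is discrete, and by compactness it is finite. This proves (b).

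\begin{proof}[Proof of (a)]
Suppose that $b=\psi(a)$ is a family as in Lemma~\ref{lem:family}(2). We may assume that $\A$ is a ball and that the conclusions of Lemma~\ref{lem:tiles}, for $q$ squares, hold throughout $\B$. Differentiating $I_k\circ\psi=I_k$ gives
\[
d\psi^T\big(k\otimes u_k(b)\big)=k\otimes u_k(a).
\]
Hence $d\psi=\mathrm{Id}\otimes M(a)$ with $M(a)$ invertible. Let $a^\alpha\in\R^q$ be the vector of the $\alpha$-th coordinates of the atoms. We have shown that $\partial b^\alpha/\partial a^\beta=\delta_{\alpha\beta}M$. Thus $b^\alpha$ depends only on $a^\alpha$, and so does its derivative $M$. This holds for both $\alpha=1$ and $\alpha=2$, so $M$ is constant and $b_j=\sum_iM_{ji}a_i+c_j$.

Fix $k\in\Omega$. Put $t_j=k\cdot a_j$ and $m_j(t)=\sum_iM_{ji}t_i$, with $t_0=m_0=0$ and $c_0=0$. On an open set of $t\in\R^q$ we have
\[
\sum_{i\ne j}w_i(k)w_j(k)e^{\ii(t_i-t_j)}=\sum_{i\ne j}w_i(k)w_j(k)e^{\ii k\cdot(c_i-c_j)}e^{\ii(m_i(t)-m_j(t))}.
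\]
On each side the linear forms in the exponents are distinct. By linear independence of exponentials, the invertible substitution $t_j\mapsto m_j$ permutes the forms $t_i-t_j$. These are the roots of type $A_q$, whose automorphisms are the permutations of the indices and their negatives. So there are a permutation $\pi$ and a sign $\epsilon$ with $m_i-m_j=\epsilon(t_{\pi(i)}-t_{\pi(j)})$. They depend only on $M$, and comparing coefficients gives
\[
w_i(k)w_j(k)e^{\ii k\cdot(c_i-c_j)}=w_{\pi(i)}(k)w_{\pi(j)}(k)\qquad(i\ne j,\ k\in\Omega).
\]
By positivity, the exponential equals one. Taking $k=e_1,e_2,e_3$, we get $c_j\in2\pi\Z^3$. Since $p\ge3$, we also get $w_{\pi(j)}=w_j$ for all $j$. Thus $b_j=\epsilon(a_{\pi(j)}-a_{\pi(0)})$ and $b\in\Gamma a$, a contradiction.
\end{proof}

\begin{proof}[Proof of (c)]
Let $f=(f_s(r))_{s,r}$, where $r$ runs over the resolution shells. Apply Lemma~\ref{lem:family} to the map $(a,f)\mapsto(\Phi(a),f)$. Here two points are equivalent if they have the same $f$ and their configurations differ by translations, inversion and permutations within the elements. By Fubini's theorem, it suffices to exclude a family $\psi(a,f)=(b(a,f),f)$ as in case (2).

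By Lemma~\ref{lem:tiles} for triangles, we may assume that throughout $\B$, and for each $r$, the gradients $\nabla I_k(b)$ with $|k|_*\ne r$ span $\R^{3q}$. These intensities do not involve $f_s(r)$. Differentiating $I_k(b)=I_k(a)$ with respect to $f_s(r)$ therefore gives $\partial b/\partial f_s(r)=0$. So, locally, $b$ does not depend on $f$. The equations $I_k(b)=I_k(a)$ are polynomial in $f$, and hence they hold for all $f$.

Divide the elements into two groups, each having between $p/4$ and $3p/4$ atoms. This is possible: add elements to the first group, from the most frequent down, until it has at least $p/4$ atoms. Fix a positive $f$ for which distinct elements have distinct form factors, and write $X_k=P_k+Q_k$ for the contributions of the two groups. Since we may multiply the form factors of the second group by any real number,
\begin{equation}\label{eq:groups}
|P_k(b)|=|P_k(a)|,\quad|Q_k(b)|=|Q_k(a)|,\quad\operatorname{Re}\big(P_k\overline{Q_k}\big)(b)=\operatorname{Re}\big(P_k\overline{Q_k}\big)(a).
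\end{equation}
Restoring the translations, we obtain an open set of $a\in\cP$ that have an inequivalent partner $b$ satisfying~\eqref{eq:groups}. Take a generic such $a$.

Part (a) applies to each group separately. After moving $b$ by an element of $\Gamma$, we therefore have $b_j=a_j$ in the first group and $b_j=\epsilon a_j+c$ in the second, for a sign $\epsilon$ and a vector $c$. Then $Q_k(b)=e^{\ii k\cdot c}Q_{\epsilon k}(a)$. By~\eqref{eq:groups}, this number is either $Q_k(a)$ or its mirror image in the real line spanned by $P_k(a)$. With $\alpha_k=P_k(a)/P_{-k}(a)$ and $\beta_k=Q_k(a)/Q_{-k}(a)$, this reads
\[
e^{\ii k\cdot c}\in\{1,\alpha_k/\beta_k\}\ \text{ if }\epsilon=1,\qquad e^{\ii k\cdot c}\in\{\beta_k,\alpha_k\}\ \text{ if }\epsilon=-1 .
\]
Let $k\in\{e_1,e_2,e_3\}$, and write $e^{\ii k\cdot c}=\alpha_k^m\beta_k^n$ according to this list. Comparing with $2k$ gives
\[
\alpha_k^{2m}\beta_k^{2n}=\alpha_{2k}^{m'}\beta_{2k}^{n'}
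\]
with all of $m,n,m',n'$ in $\{0,\pm1\}$. As $a$ is generic, this is an identity of rational functions in the variables $z_j=e^{\ii k\cdot a_j}$.

Consider the order of vanishing along the hyperplane $P_k=0$. The quadratic form $P_{2k}$ has rank at least three, so it does not vanish on a hyperplane. Neither $P_{-k}$ nor $P_{-2k}$ vanishes on this hyperplane, since within it one variable of the first group can tend to zero while the others stay away from zero. The functions $\beta_k$ and $\beta_{2k}$ involve only the other variables. Hence $m=0$, and likewise $n=0$. It follows that $\epsilon=1$ and $c\in2\pi\Z^3$. Thus $b=a$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:molecule}}

We prove identifiability under the assumptions
\begin{equation}\label{eq:assume}
L\ge4,\qquad R\ge2L+5,\qquad p\ge2L+3,\qquad3p\le K-3(L+1)^2-(2L+1)R .
\end{equation}
The theorem follows by discarding the two highest degrees. This lowers $K$ by at most $4LR$, and $3(L-1)^2+(2L-3)R\le4LR$, so~\eqref{eq:assume} holds with $L-2$ in place of $L$. Identifiability from part of the data implies identifiability from all of it.

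The idea is that the signals of all atoms on one sphere about the origin span a small $H$-invariant subspace. Dividing by this subspace deletes an atom and costs few measurements. We first prove infinitesimal rigidity modulo such subspaces, and then use it to match the atoms of two partners one by one.

\paragraph{Notation.}
We complexify $V$, and let $\h=\bigoplus_\ell\mathfrak{so}_{2\ell+1}(\C)$ act on it from the left. Write $\nu=(\nu_\ell)_\ell\colon\C^3\to V$, and let $T_v$ be the image of $d\nu(v)$. Call a subspace $S\subset V$ \emph{thin} if
\[
S=\bigoplus_\ell\C^{2\ell+1}\otimes F_\ell,\qquad F_\ell\subset\C^R,\quad\dim F_\ell\le3 .
\]
Such a subspace is invariant under $H$ and $\h$, and $\dim S\le3(L+1)^2$. Let $S(t)$ be the thin subspace with $F_\ell=\C\phi_\ell(t)$, and let $S^+(t)$ be the one with $F_\ell=\operatorname{span}\{\phi_\ell(t),\phi_\ell'(t)\}$. For $t=v\cdot v$ we have
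\begin{equation}\label{eq:dnu}
d\nu_\ell(v)\dot v=\big(dY_\ell(v)\dot v\big)\phi_\ell(t)^T+2(v\cdot\dot v)Y_\ell(v)\phi_\ell'(t)^T .
\end{equation}
Thus $\nu(v)\in S(t)$ and $T_v\subset S^+(t)$, and $d\nu(v)\dot v\in S(t)$ if $v\cdot\dot v=0$.

The $n$-th Taylor coefficient of $\phi_\ell$ is a nonzero multiple of $(\kappa_r^{\ell+2n})_r$. By the Vandermonde determinant, the curve $\phi_\ell$ lies in no affine hyperplane of $\C^R$.

For a complex configuration $b$, consider the linear map
\[
D_b(\dot b,\xi)=\sum_jw_j\,d\nu(b_j)\dot b_j-\xi X(b),\qquad\dot b_j\in\C^3,\ \xi\in\h .
\]
For $A\in\mathfrak{so}_3(\C)$, define $\xi(A)\in\h$ by $dY_\ell(v)Av=\xi_\ell(A)Y_\ell(v)$; in particular $\xi_1(A)=A$. The pairs $((Ab_j)_j,\xi(A))$, which we call \emph{rotations}, form a three-dimensional subspace of $\ker D_b$. We say that $b$ is \emph{rigid modulo} $S$ if $D_b^{-1}(S)$ consists only of rotations. We say that points $v_1,\dots,v_n$ are \emph{free modulo} a subspace $Z$ if $\sum_jd\nu(v_j)\dot v_j\in Z$ forces all $\dot v_j$ to vanish.

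\begin{lemma}\label{lem:free}
Let $Z\subset V$ be any subspace with $\dim Z+3n\le\dim V-(2L+1)R$. Then $n$ generic points are free modulo $Z$.
\end{lemma}

\begin{proof}
We add the points one at a time, enlarging $Z$ by $T_v$ at each step. It therefore suffices to show that if no single point of $\C^3$ is free modulo $Z$, then $\operatorname{codim}Z\le(2L+1)R$. In this case, the functions $\lambda\circ\nu$, with $\lambda$ in the annihilator of $Z$, have the property that any three of their differentials are everywhere dependent.

Substitute $v=\ii(\tau+s)\omega$, where $s\in\C$ and $\omega$ lies on the complex sphere $\omega\cdot\omega=1$. The entries of $\nu$ become $Y_{\ell,\mu}(\omega)\,j_\ell(\ii\kappa_r(\tau+s))$. From the expression of $j_\ell$ in elementary functions,
\[
\frac{j_\ell(\ii\kappa_r(\tau+s))}{j_\ell(\ii\kappa_r\tau)}\longrightarrow e^{\kappa_rs}\qquad(\tau\to+\infty),
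\]
locally uniformly in $s$. Multiply the coordinates of $\lambda$ by the nonzero numbers $j_\ell(\ii\kappa_r\tau)$, and take a limit point of the rescaled annihilators in the Grassmannian. We obtain a space $U$ of dimension $\operatorname{codim}Z$ inside the span of the linearly independent functions $Y_{\ell,\mu}(\omega)e^{\kappa_rs}$. Any three functions in $U$ still have dependent differentials.

Choose a real point $(\omega^0,s^0)$ at which the span of these differentials has maximal dimension. Near this point there is a nowhere vanishing holomorphic vector field that annihilates $U$. Let $\gamma_1,\gamma_2$ be the complexifications of two different great circles through $\omega^0$. The vector field is transverse at $(\omega^0,s^0)$ to at least one of the surfaces $\{s=s^0\}$, $\gamma_1\times\C$ and $\gamma_2\times\C$. Restriction to that surface is injective on $U$. Hence $\dim U\le\max\{(L+1)^2,(2L+1)R\}=(2L+1)R$.
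\end{proof}

Lemma~\ref{lem:free} cannot be applied directly to $Z=\h X(b)$, because this space depends on the atoms. We remove the dependence by sending $m:=2L+1$ of the atoms to complex infinity while keeping their radii fixed.

Fix pairwise non-proportional nonzero vectors $\omega_1,\dots,\omega_m\in\C^3$ with $\omega_j\cdot\omega_j=0$. Then $\omega_i\cdot\omega_j\ne0$ for $i\ne j$. Harmonic polynomials of degree $\ell$ restrict to all binary forms of degree $2\ell$ on the null conic, so any $2\ell+1$ of the vectors $Y_\ell(\omega_j)$ form a basis of $\C^{2\ell+1}$. For $t\in\C^m$, put
\[
X^0_\ell=\sum_{j\le m}w_jY_\ell(\omega_j)\phi_\ell(t_j)^T .
\]
Let $W(t)\subset V$ be the space of all vectors
\begin{equation}\label{eq:W}
\sum_{j\le m}w_j\Big[\big(dY_L(\omega_j)\dot\omega_j\big)\phi_L(t_j)^T+\dot t_j\,Y_L(\omega_j)\phi_L'(t_j)^T\Big]-\xi X^0,
\end{equation}
where $\omega_j\cdot\dot\omega_j=0$, $\dot t_j\in\C$ and $\xi\in\h$, and the sum is placed in the block of degree $L$. Note that $\dim W(t)\le\dim\h+3m$. By~\eqref{eq:assume} and Lemma~\ref{lem:free}, for every $t$ and every thin $S$,
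\begin{equation}\label{eq:room}
\text{any number $n\le p-m$ of generic points are free modulo }W(t)+S .
\end{equation}
Call $t$ \emph{admissible} for $S$ if
\begin{enumerate}
\item[(A1)] for every $\ell$, the rows of $X^0_\ell$ are independent modulo $F_\ell$;
\item[(A2)] for every $j\le m$, the vectors $\phi_L(t_1),\dots,\phi_L(t_m),\phi_L'(t_j)$ are independent modulo $F_L$.
\end{enumerate}

\begin{lemma}\label{lem:anchor}
Let $S$ be thin. A generic $t$ is admissible for $S$, and for admissible $t$ we have:
\begin{enumerate}
\item[(a)] $W(t)\cap S=0$.
\item[(b)] If $b_{m+1},\dots,b_p$ are free modulo $W(t)+S$, then there are $b_1,\dots,b_m\in\C^3$ with $b_j\cdot b_j=t_j$ such that $b$ is rigid modulo $S$ and $X_\ell(b)$ has full row rank for all $\ell\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quotient $\C^R/F_\ell$ has dimension at least $m+1$. Each maximal minor of $X^0_\ell$ modulo $F_\ell$ is an affine function of each vector $\phi_\ell(t_j)$ separately. The curve $\phi_\ell$ lies in no affine hyperplane, so if all these minors vanished for all $t$, they would vanish with arbitrary vectors in place of the $\phi_\ell(t_j)$. This is false, since the $Y_\ell(\omega_j)$ span $\C^{2\ell+1}$. Thus (A1) is generic. For (A2), the vectors $\phi_L(t_j)$ and $\phi_L'(t_j)$ are generically independent modulo $F_L$, as otherwise the curve would lie in a line modulo $F_L$. The remaining vectors can be added one at a time.

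Suppose that the vector~\eqref{eq:W} lies in $S$. By (A1), $\xi_\ell=0$ for $\ell<L$. In degree $L$, reduce the rows modulo $F_L$ and all the $\phi_L(t_j)$. Since the $Y_L(\omega_j)$ form a basis, (A2) gives $\dot t_j=0$. Using (A2) again, we get
\begin{equation}\label{eq:top}
\xi_LY_L(\omega_j)=dY_L(\omega_j)\dot\omega_j\qquad(j\le m).
\end{equation}
Hence the vector~\eqref{eq:W} is zero, which proves (a).

We claim that the solutions of~\eqref{eq:top} form a space of dimension at most three. By the addition theorem for spherical harmonics, $Y_L(\omega)^TY_L(\omega')$ is a fixed nonzero multiple of $(\omega\cdot\omega')^L$ for null vectors $\omega,\omega'$. Since $\xi_L$ is skew-symmetric,~\eqref{eq:top} implies that $\dot\omega_i\cdot\omega_j+\omega_i\cdot\dot\omega_j=0$ for $i\ne j$. For $i=j$ this holds by assumption. Define $A$ by $A\omega_i=\dot\omega_i$ on the basis $\omega_1,\omega_2,\omega_3$. Then $A$ is skew-symmetric, and each $\dot\omega_j-A\omega_j$ is orthogonal to this basis and so vanishes. Finally,~\eqref{eq:top} determines $\xi_L$ from $A$. This proves the claim.

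For (b), choose null vectors $\omega_j^*$ with $\omega_j\cdot\omega_j^*=1$, and for $j\le m$ set
\[
b_j=\varepsilon^{-1}\omega_j^\varepsilon,\qquad\omega_j^\varepsilon=\omega_j+\tfrac12\varepsilon^2t_j\omega_j^* .
\]
Then $b_j\cdot b_j=t_j$. For $\ell\ge1$ we have $\varepsilon^\ell X_\ell(b)\to X_\ell^0$ as $\varepsilon\to0$, which gives the full row rank. In $D_b$, replace $\xi_\ell$ by $\varepsilon^\ell\xi_\ell$ (note that $\xi_0=0$). For $j\le m$, write $\dot b_j=\varepsilon^{L-1}\dot\omega_j$ and define $\dot t_j$ by $2\omega_j^\varepsilon\cdot\dot\omega_j=\varepsilon^2\dot t_j$. By~\eqref{eq:dnu},
\[
d\nu_\ell(b_j)\dot b_j=\varepsilon^{L-\ell}\Big[\big(dY_\ell(\omega_j^\varepsilon)\dot\omega_j\big)\phi_\ell(t_j)^T+\dot t_j\,Y_\ell(\omega_j^\varepsilon)\phi_\ell'(t_j)^T\Big].
\]
The pair $(\dot\omega_j,\dot t_j)$ ranges over a hyperplane of $\C^4$ that converges to $\{\omega_j\cdot\dot\omega_j=0\}$. Thus, in suitable bases, $D_b$ converges to the sum of the map~\eqref{eq:W} and the map $\sum_{j>m}w_j\,d\nu(b_j)\dot b_j$. By freeness and the claim, the preimage of $S$ under this limit has dimension at most three. The same then holds for small $\varepsilon\ne0$.
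\end{proof}

\begin{proposition}\label{prop:rigid}
For every thin $S$, a generic real configuration $b$ is rigid modulo $S$. The same holds for the configuration $b_{-j}$ obtained by deleting any one atom. Generically, all $X_\ell(b)$ have full row rank and Definition~\ref{def:id}(ii) holds.
\end{proposition}

\begin{proof}
Rigidity modulo $S$ is a lower bound on the rank of a matrix of entire functions of $b$. By~\eqref{eq:room} and Lemma~\ref{lem:anchor} it holds at one complex point, and hence generically. The argument applies equally to $p-1\ge m$ atoms. The statement on row ranks follows in the same way, using $X_0(0)\ne0$ for $\ell=0$.

Finally, let a real matrix $X_\ell$ have full row rank, and suppose that $X_\ell^T\dot X_\ell+\dot X_\ell^TX_\ell=0$. Then $\dot X_\ell$ vanishes on $\ker X_\ell$, so $\dot X_\ell=\xi_\ell X_\ell$ for some $\xi_\ell$, which must be skew-symmetric. Thus every $\dot b\in\ker d\Phi_b$ extends to an element of $\ker D_b$, and rigidity modulo $0$ gives (ii).
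\end{proof}

\paragraph{From rigidity to uniqueness.}
Suppose that $b=\psi(a)$ is a family as in Lemma~\ref{lem:family}(2). Shrink it so that, throughout $\A$, all $X_\ell(a)$ have full row rank and all $a_i$ and $\phi_1(|a_i|^2)$ are nonzero. Arrange also that $\B$ is a product, over the atoms, of radial intervals and spherical caps. Since the Gram matrices agree, $X(b)=hX(a)$ for a unique $h\in H$, which depends analytically on $a$.

Fix an index $i$, and regard $\theta=|a_i|^2$ as an analytic function of $b\in\B$. Move only the atom $a_i$, with velocity $\dot a_i\perp a_i$. Differentiating $X(b)=hX(a)$ and putting $\xi=\dot hh^{-1}$, we find
\begin{equation}\label{eq:key}
D_b(\dot b,\xi)=w_i\,h\,d\nu(a_i)\dot a_i\in S(\theta).
\end{equation}
For $\dot a_i\ne0$ this vector is nonzero, as its block of degree one shows. Therefore
\begin{equation}\label{eq:notrigid}
\text{no $b\in\B$ is rigid modulo }S(\theta(b)).
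\end{equation}
This does not yet contradict Proposition~\ref{prop:rigid}, because $\theta$ depends on $b$. The next lemma, proved below, shows that deleting one suitable atom overcomes this dependence.

\begin{lemma}\label{lem:delete}
There is an index $j=\pi(i)$ such that, for generic $b\in\B$, the configuration $b_{-j}$ is rigid modulo $S(\theta(b))+S^+(|b_j|^2)$.
\end{lemma}

Take a generic pair $(a,b)$ in the family, so that the lemma applies to every $i$. Let $j=\pi(i)$ and $\dot a_i\ne0$. The terms of~\eqref{eq:key} that involve the atom $b_j$ lie in $S^+(|b_j|^2)$. Hence $(\dot b_{-j},\xi)$ is the rotation associated with the real matrix $A=\xi_1$. Subtracting this rotation from $(\dot b,\xi)$ leaves
\begin{equation}\label{eq:single}
w_j\,d\nu(b_j)\dot v=w_i\,h\,d\nu(a_i)\dot a_i,\qquad\dot v=\dot b_j-Ab_j .
\end{equation}
In degree zero the right side vanishes. Since generically $\phi_0'(|b_j|^2)\ne0$, formula~\eqref{eq:dnu} gives $\dot v\perp b_j$. In each degree $\ell\ge1$, equation~\eqref{eq:single} now reads
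\begin{equation}\label{eq:rankone}
w_j\big(dY_\ell(b_j)\dot v\big)\phi_\ell(|b_j|^2)^T=w_ih_\ell\big(dY_\ell(a_i)\dot a_i\big)\phi_\ell(|a_i|^2)^T .
\end{equation}
The right side is nonzero, because $a$ is generic and $Y_\ell$ is an immersion on real spheres. With $\rho=|a_i|$ and $\rho'=|b_j|$, we get $J_\ell(\rho')=c_\ell J_\ell(\rho)$ for some $c_\ell\ne0$.

The Bessel recurrence gives $\rho\,(J_{\ell-1}+J_{\ell+1})(\rho)=(2\ell+1)\operatorname{diag}(\kappa_r)^{-1}J_\ell(\rho)$. Using it at $\rho$ and at $\rho'$, we obtain, for $\ell=2,3$,
\[
\rho'\big(c_{\ell-1}J_{\ell-1}(\rho)+c_{\ell+1}J_{\ell+1}(\rho)\big)=c_\ell\,\rho\,\big(J_{\ell-1}(\rho)+J_{\ell+1}(\rho)\big).
\]
The vectors $J_{\ell\pm1}(\rho)$ are generically independent, since their directions tend to those of $(\kappa_r^{\ell\pm1})_r$ as $\rho\to0$. Thus $\rho'c_3=\rho c_2$ and $\rho'c_2=\rho c_3$, so $\rho'=\rho$. The numbers $|a_i|$ are distinct, so $\pi$ is a permutation.

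For $\ell=1$, equation~\eqref{eq:rankone} shows that $h_1$ maps the plane $a_i^\perp$ onto $b_j^\perp$. Hence $b_{\pi(i)}=\epsilon_ih_1a_i$ with $\epsilon_i=\pm1$. Substituting this in $X_1(b)=h_1X_1(a)$ gives
\[
\sum_i\big(\epsilon_iw_{\pi(i)}-w_i\big)\,a_i\,\phi_1(|a_i|^2)^T=0 .
\]
There are finitely many choices of $\pi$ and of the signs. For each choice, this equation fails at generic $a$ unless all its coefficients vanish. As the weights are positive, $\epsilon_i=1$ and $w_{\pi(i)}=w_i$ for all $i$. Thus $b\in\Gamma a$, a contradiction. Together with Proposition~\ref{prop:rigid}, this proves Theorem~\ref{thm:molecule}. \qed

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
Write $t_j=|b_j|^2$. All exceptional sets below are defined by rank conditions, so they are Borel and Fubini's theorem applies. There are three cases.

\emph{Case 1: $\theta$ depends on the direction of some $b_j$.} Then $b\mapsto(\theta,t_j,b_{-j})$ is a submersion almost everywhere. For each fixed $(\theta,t_j)$, a generic $b_{-j}$ is rigid modulo the thin subspace $S(\theta)+S^+(t_j)$, by Proposition~\ref{prop:rigid}. The preimage of a null set under a submersion is null, so the lemma holds with this $j$.

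\emph{Case 2: $\theta$ is a function of a single $t_j$, or is constant.} For each fixed $b_j$, apply Proposition~\ref{prop:rigid} to $b_{-j}$.

\emph{Case 3: $\theta$ is a function of the radii alone, and depends on at least two of them.} We show that this contradicts~\eqref{eq:notrigid}. Relabel the atoms of $b$ so that $\theta$ depends on $t_{p-1}$ and on $t_p$. Recall that $m\le p-2$, and put $W=W(t_1,\dots,t_m)$. We claim that a generic $b\in\B$ has the following properties:
\begin{enumerate}
\item[(1)] $\phi_\ell(\theta)$, $\phi_\ell(t_p)$ and $\phi_\ell'(t_p)$ are independent for every $\ell$;
\item[(2)] $(t_1,\dots,t_m)$ is admissible for $S(\theta)+S^+(t_p)$, and hence for $S(\theta)$;
\item[(3)] $b_{m+1},\dots,b_{p-2}$ are free modulo $W+S(\theta)+S^+(t_p)$;
\item[(4)] $b_{m+1},\dots,b_{p-1}$ are free modulo $W+S(\theta)$.
\end{enumerate}
Indeed, almost everywhere we can use $\theta$ as a local coordinate in place of $t_{p-1}$. All the quantities in (1)--(3) then vary independently. Property (1) follows as in the proof of (A2), property (2) from Lemma~\ref{lem:anchor}, and property (3) from~\eqref{eq:room}. For (4), use $\theta$ in place of $t_p$ and apply~\eqref{eq:room} again.

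Fix such a $b$, and let $E=W+S(\theta)+T_{b_{m+1}}+\dots+T_{b_{p-2}}$. Property (3), Lemma~\ref{lem:anchor}(a) and property (1), in this order, show that $E\cap S^+(t_p)=0$. Consequently
\begin{equation}\label{eq:three}
\dim\big((E+T_{b_{p-1}})\cap S^+(t_p)\big)\le3 .
\end{equation}

Let $v_1,\dots,v_4$ be distinct real points on the sphere $|v|^2=t_p$. We claim that they are free modulo $0$. If $\sum_nd\nu(v_n)\dot v_n=0$, then (1) and~\eqref{eq:dnu} give
\[
\sum_n(v_n\cdot\dot v_n)Y_\ell(v_n)=0,\qquad\sum_ndY_\ell(v_n)\dot v_n=0\qquad(0\le\ell\le L).
\]
On the sphere, the entries of the $Y_\ell$ span all polynomials of degree at most $L$, and $L\ge4$. The cubic $g_n(v)=\prod_{n'\ne n}(t_p-v\cdot v_{n'})$ is nonzero at $v_n$, and its restriction to the sphere vanishes to second order at the other three points. Testing the first relation against $g_n$ shows that $\dot v_n\perp v_n$ for every $n$. Testing the second against $(v\cdot\dot v_n)g_n(v)$ then shows that $\dot v_n=0$, as claimed.

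The four subspaces $T_{v_n}\subset S^+(t_p)$ are thus independent. By~\eqref{eq:three}, one of them meets $E+T_{b_{p-1}}$ only in zero. For this $n$, property (4) implies that $b_{m+1},\dots,b_{p-1},v_n$ are free modulo $W+S(\theta)$. Lemma~\ref{lem:anchor}(b) now provides a complex configuration with squared radii $t_1,\dots,t_p$ that is rigid modulo $S(\theta)$.

The product of the complex spheres with these squared radii is connected, and a holomorphic function on it that vanishes on a nonempty open set of real points is zero. Hence some $b'\in\B$ with the same radii as $b$ is rigid modulo $S(\theta)$. Since $\theta$ depends only on the radii, $\theta(b')=\theta(b)$. This contradicts~\eqref{eq:notrigid}.
\end{proof}

\section{Cryo-EM: bandlimit and sample complexity}\label{sec:cryo}

\subsection{Mathematical model}
In the model of~\cite[Section~5]{ABDE}, one observes $n$ tomographic projections of a bandlimited structure. The orientations are independent and uniform, and each image is corrupted by white Gaussian noise of known variance $\sigma^2$. We take the structure to be~\eqref{eq:molecule}, with all atoms in a known closed ball, and let $\mathcal D$ be the set of such configurations.

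The Gram matrices are linear functions of the second moment of the clean images~\cite{kam,BE24}. Averaging over the images and subtracting the noise covariance therefore gives an unbiased estimate $\widehat\Phi$ with
\[
\mathbb E\,\|\widehat\Phi-\Phi(a)\|^2=O\big((1+\sigma^4)/n\big).
\]
Let $\hat a$ minimize $\|\widehat\Phi-\Phi(b)\|$ over $b\in\mathcal D$.

\subsection{Implications of the main theorem for cryo-EM}

\begin{corollary}[Cryo-EM]
Let $R=2L+1$. The least bandlimit at which almost every molecule of $p$ atoms is identifiable is
\[
L=(9p/4)^{1/3}+O(1),
\]
uniformly in the weights and the shells. Under the hypotheses of Theorem~\ref{thm:molecule}, for almost every $a\in\mathcal D$ there is a constant $C_a$, independent of $n$ and $\sigma$, such that
\[
\mathbb E\,d(\hat a,a)^2\le C_a\,\frac{1+\sigma^4}{n}.
\]
\end{corollary}

\begin{proof}
Here $K=\frac43L^3+O(L^2)$ and $8LR=O(L^2)$. The first claim follows by comparing Theorem~\ref{thm:molecule} with the counting bound. For the second, the definition of $\hat a$ gives $\norm{\Phi(\hat a)-\Phi(a)}\le2\|\widehat\Phi-\Phi(a)\|$. Now apply Corollary~\ref{cor:stable} with $\mathcal C=\{a\}$.
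\end{proof}

Thus $n=\omega(\sigma^4)$ images suffice to estimate the atomic coordinates, once the bandlimit exceeds the one required by the counting bound by a constant.

\section{Outlook}\label{sec:outlook}

The theorems above show that atomicity can take the place of a generic prior, with a number of measurements at or near the counting bound. They leave several questions open.

\begin{itemize}
\item \textbf{Crystals of identical atoms.} For non-generic form factors, or when one element dominates, we prove uniqueness from four intensities per atom but only finiteness from three. The fourth intensity is needed in Lemma~\ref{lem:tiles} to force a $3\times3$ matrix to be scalar. Second derivatives of $\Phi$ impose further conditions on a family of partners, and might close the gap.

\item \textbf{Lipschitz constants and algorithms.} The constant $C_1$ in Corollary~\ref{cor:stable} comes from compactness, and we give no efficient way to compute $\hat a$. It would be valuable to know how both the conditioning and the computational cost depend on the ratio $K/p$.

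\item \textbf{Symmetry and unknown composition.} Configurations with a nontrivial point group or space group form a null set, so they require separate statements. We have also assumed that the atomic types are known. If the weights are unknown, the counting bound becomes four measurements per atom, and it is natural to ask whether it is again attained.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ABDE} T.~Amir, T.~Bendory, N.~Dym, and D.~Edidin. The stability of generalized phase retrieval problem over compact groups. arXiv:2505.04190, 2025.

\bibitem{BP} R.~Beinert and G.~Plonka. Sparse phase retrieval of one-dimensional signals by Prony's method. \emph{Front. Appl. Math. Stat.}, 3:5, 2017.

\bibitem{BR} R.~Beinert and S.~Rezaei. Prony-based super-resolution phase retrieval of sparse, multidimensional signals. In \emph{Sampling Theory and Applications (SampTA)}, 2023.

\bibitem{BDES} T.~Bendory, N.~Dym, D.~Edidin, and A.~Suresh. A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM. arXiv:2405.04354, 2024.

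\bibitem{BE20} T.~Bendory and D.~Edidin. Toward a mathematical theory of the crystallographic phase retrieval problem. \emph{SIAM J. Math. Data Sci.}, 2:809--839, 2020.

\bibitem{BE24} T.~Bendory and D.~Edidin. The sample complexity of sparse multireference alignment and single-particle cryo-electron microscopy. \emph{SIAM J. Math. Data Sci.}, 6:254--282, 2024.

\bibitem{BEKKS} T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer, and N.~Sharon. Provable orbit recovery over $\SO(3)$ from the non-uniform second moment. arXiv:2602.20590, 2026.

\bibitem{BKKMS} T.~Bendory, Y.~Khoo, J.~Kileel, O.~Mickelin, and A.~Singer. Autocorrelation analysis for cryo-EM with sparsity constraints: improved sample complexity and projection-based algorithms. \emph{Proc. Natl. Acad. Sci. USA}, 120(18), 2023.

\bibitem{connelly} R.~Connelly. Generic global rigidity. \emph{Discrete Comput. Geom.}, 33:549--563, 2005.

\bibitem{derksen} H.~Derksen. Bi-Lipschitz quotient embedding for Euclidean group actions on data. Preprint, 2024.

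\bibitem{draisma} J.~Draisma. A tropical approach to secant dimensions. \emph{J. Pure Appl. Algebra}, 212:349--363, 2008.

\bibitem{ES} D.~Edidin and A.~Suresh. Euclidean distance geometry and the orthogonal beltway problem. arXiv:2604.26030, 2026.

\bibitem{federer} H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{GGU} F.~Gesmundo, A.~Grosdos, and A.~Uschmajew. Identifiability through special linear measurements. Preprint, 2025.

\bibitem{hauptman} H.~Hauptman. The direct methods of X-ray crystallography. \emph{Science}, 233:178--183, 1986.

\bibitem{kam} Z.~Kam. The reconstruction of structure from electron micrographs of randomly oriented particles. \emph{J. Theoret. Biol.}, 82:15--39, 1980.

\bibitem{KMSX} J.~Kileel, O.~Mickelin, A.~Singer, and S.~Xu. Two datasets are better than one: method of double moments for 3-D reconstruction in cryo-EM. arXiv:2511.07438, 2025.

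\bibitem{patterson} A.~L. Patterson. Ambiguities in the X-ray analysis of crystal structures. \emph{Phys. Rev.}, 65:195--201, 1944.

\bibitem{pozdnyakov} S.~N. Pozdnyakov, M.~J. Willatt, A.~P. Bart\'ok, C.~Ortner, G.~Cs\'anyi, and M.~Ceriotti. Incompleteness of atomic structure representations. \emph{Phys. Rev. Lett.}, 125:166001, 2020.

\bibitem{ranieri} J.~Ranieri, A.~Chebira, Y.~M. Lu, and M.~Vetterli. Phase retrieval for sparse signals: uniqueness conditions. arXiv:1308.3058, 2013.

\bibitem{tanigawa} S.~Tanigawa. Sufficient conditions for the global rigidity of graphs. \emph{J. Combin. Theory Ser. B}, 113:123--140, 2015.

\bibitem{ZZ} R.~Zhang and H.~Zhang. Stability of sparse crystallographic phase retrieval. arXiv:2611.40405, 2026.

\end{thebibliography}

\end{document}
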